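# The dimension of the Upgrading Graphical TSP polytope for every budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Upgrading Graphical Traveling Salesman Problem, a closed walk visits all the vertices of a graph, and each edge it uses receives an upgrade level whose price is charged to a common budget. Landete, Plana, Sainz-Pardo and Sanchis deleted the budget constraint and proved that the resulting polytope is full-dimensional exactly when the graph is 3-edge connected. We keep the constraint. For every connected graph, all non-negative prices and every budget, we determine the affine hull of the polytope and compute its dimension in strongly polynomial time. We also obtain a tight bound on the budget from which the affine hull is that of the relaxation. For 3-edge connected graphs, we give an explicit budget from which a facet of the Graphical TSP polytope, other than a non-negativity facet, yields a facet of the budgeted polytope. If, in addition, the first level is free and each single upgrade is affordable, all the facet-inducing inequalities of the relaxation remain facet-inducing.

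*Keywords:* GTSP, Edge upgrading, Affine hull, Facets

## 1. Introduction

When the links of a network can be built or improved, the investment and the route have to be decided together. The budget then limits both the quality of the links and the routes that exist at all. A polyhedral study of such a problem starts with the dimension of its polytope, since the dimension determines what a facet is.

The Graphical Traveling Salesman Problem (GTSP) asks for a shortest closed walk through all the vertices of a graph. It goes back to Cornuéjols et al. (1985) and Fleischmann (1985), and Carr et al. (2023) study a formulation that distinguishes edges used once from edges used twice. Landete et al. (2023) added $K$ upgrade levels per edge and a budget, obtaining the Upgrading GTSP (U-GTSP). They regard the dimension of a budgeted polytope as very hard to find, and therefore work without the budget constraint. Their Theorem 2 states that the relaxed polytope has dimension $2K|E|$ if and only if the graph is 3-edge connected. Their Theorem 7 lifts GTSP facets with non-zero right-hand side to the relaxed polytope. They leave open whether these facets survive the budget, and we know of no later work on either question. General affine hull algorithms (see Walter, 2020) call an optimization oracle, which here would have to solve an NP-hard problem.

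In this work we treat the polytope with its budget constraint. Our main result, Theorem 3, gives its affine hull and dimension for any connected graph, non-negative prices and budget. The theorem of Landete et al. is the case of a 3-edge connected graph and an unlimited budget, together with the converse. If the first level of every edge is free, as in their experiments, the answer is an elementary count (Corollary 1). The difficulty lies in positive first-level prices, which their formulation allows and which occur in their cost-constrained GTSP. In that case only some cycles can be completed to a tour within the budget, and we must find the real linear span of these cycles.

Without a budget, this span is known (Barahona and Grötschel, 1986; Goddyn, 1993). The work closest to our argument is that of Averkov et al. (2021). They use intersections of two fundamental cycles to build a basis of the cycle lattice from cycles having at most two edges outside a spanning tree. Under a budget, no bounded number of edges outside a minimum spanning tree is enough (Remark 2). We show that intersections of two fundamental cycles still generate the span, and that a shortest path computation selects the right pairs. We use the exchange theorem of Brualdi (1969), and we borrow from weighted matroid intersection the choice of a shortest exchange path with fewest arcs (Schrijver, 2003, Chapter 41). Lemmas 1 and 2 are routine spanning tree exchange arguments, for which we claim no novelty. For the related budgeted spanning tree problem, see Nourry (2025).

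Section 2 recalls the model. Section 3 determines the affine hull, Section 4 deals with facets, and Section 5 concludes.

## 2. The problem

Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed. Each edge $e$ has prices $0\le\alpha_e^1\le\dots\le\alpha_e^K$, and $T$ is the budget. Traversal costs appear only in the objective function and play no role here.

The variable $x_e^k$ (respectively $y_e^k$) equals 1 if $e$ has level $k$ and is traversed exactly once (respectively twice). Put $X=\sum_k x^k$ and $Y=\sum_k y^k$. We write $\delta(S)$ for the cut defined by $S\subseteq V$, $\chi^A$ for the incidence vector of $A\subseteq E$, and $v(A)=\sum_{e\in A}v_e$. The feasible solutions in Landete et al. (2023) are given by

$$(X+2Y)(\delta(i))\equiv0\pmod 2,\qquad i\in V,\tag{1}$$

$$(X+2Y)(\delta(S))\ge2,\qquad \emptyset\ne S\subsetneq V,\tag{2}$$

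$$\sum_{k=1}^K\sum_{e\in E}\alpha_e^k(x_e^k+y_e^k)\le T,\tag{3}$$

$$X_e+Y_e\le1,\qquad x_e^k,y_e^k\in\{0,1\},\qquad e\in E,\ k=1,\dots,K.\tag{4}$$

Let $P\subseteq\mathbb R^{2Km}$ be their convex hull. Deleting (3) gives the relaxed polytope RU-GTSP$(G)$, whose image under $(x,y)\mapsto(X,Y)$ is GTSP$(G)$.

A *cycle* is the edge set of a simple cycle. An edge set is *even* if all its degrees are even, that is, if it is a disjoint union of cycles. A set $F\subseteq E$ is *connecting* if $(V,F)$ is connected. A *tour* is a pair $(Z,F)$ with $F$ connecting and $Z\subseteq F$ even. It represents $X=\chi^Z$ and $X+Y=\chi^F$. Since an even set meets each cut in an even number of edges, the tours are exactly the vectors $(X,Y)$ allowed by (1), (2) and (4).

Define
$$w_e=\alpha_e^1,\qquad d_e^k=\alpha_e^k-\alpha_e^1.$$
A connecting set $F$, or a tour $(Z,F)$, is *affordable* if $w(F)\le T$. A cycle is *affordable* if it lies in an affordable connecting set. Fix a spanning tree $B$ of minimum $w$-weight, and put
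$$W=w(B),\qquad N=E\setminus B,\qquad \Delta=T-W.$$
The polytope $P$ is empty if and only if $\Delta<0$, so we assume $\Delta\ge0$.

For $f\in N$, let $C_f$ be the cycle in $B+f$. The *exchange graph* $H$ has vertex set $E$, with a *link* between $e\in B$ and $f\in N$ whenever $e\in C_f$. The *length* of this link is $w_f-w_e$, which is non-negative by the minimality of $B$. We use two standard facts.

* **(F1)** Every even set $Z$ is the symmetric difference of the cycles $C_f$ with $f\in Z\cap N$.
* **(F2)** For every spanning tree $B'$, the graph $H$ contains a perfect matching between $B\setminus B'$ and $B'\setminus B$ (Brualdi, 1969).

## 3. The polytope of solutions

We study in turn the edges traversed once, the edges traversed at all, and the levels.

### 3.1. Affordable cycles

For $f,g\in N$, a *chain* from $f$ to $g$ is a path $f=f_0,e_1,f_1,\dots,e_\ell,f_\ell=g$ in $H$, with $\ell\ge0$. Its *price* is
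$$\sum_{i=0}^{\ell}w_{f_i}-\sum_{i=1}^{\ell}w_{e_i}=\tfrac12\,(w_f+w_g+\text{length of the path}).\tag{5}$$
Let $\pi(f,g)$ be the least price of such a chain, or $\infty$ if there is none. In particular, $\pi(f,f)=w_f$. By (5), the cheapest chains are the shortest paths of $H$. We call a chain *optimal* if it is a cheapest chain between its ends and has the fewest links among these.

**Theorem 1.** *Let $f,g\in N$, possibly equal.*

*(a) If a connecting set $F$ contains a cycle through $f$ and $g$, then $w(F)\ge W+\pi(f,g)$.*

*(b) If $f_0,e_1,\dots,f_\ell$ is an optimal chain from $f$ to $g$, there is a connecting set of weight $W+\pi(f,g)$ containing a cycle $C$ with $C\cap N=\{f_0,\dots,f_\ell\}$.*

**Proof.** (a) Let $C\subseteq F$ be the cycle. Extend $C-f$ to a spanning tree $B'\subseteq F-f$, and put $U=B'+f$. If $f=g$, then $w(F)\ge w(U)\ge W+w_f$.

Otherwise, $U-f$ and $U-g$ are both spanning trees. By (F2), there are perfect matchings $M_f$ and $M_g$ of $B\setminus U$ with $(U\cap N)-f$ and $(U\cap N)-g$, respectively. The only elements covered by exactly one of them are $f$ and $g$. Hence $M_f\triangle M_g$ contains an alternating path $Q$ from $f$ to $g$.

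The elements of $Q$ other than $f$ are matched within $Q$ by $M_f$. Thus $M_f$ matches the remaining elements of $U\triangle B$ among themselves. It follows that $w(U)-W$ is the price of $Q$ plus a sum of link lengths. Therefore $w(F)\ge w(U)\ge W+\pi(f,g)$.

(b) A link between $a$ and $b$ has length $|w_a-w_b|$. By the triangle inequality, it is no longer than any path from $a$ to $b$. An optimal chain therefore has no chord. So $e_i$ belongs to $C_{f_{i-1}}$ and $C_{f_i}$, and to no other $C_{f_j}$. Put
$$U=(B\setminus\{e_1,\dots,e_\ell\})\cup\{f_0,\dots,f_\ell\}.$$
By (F1), the even subsets of $U$ are the symmetric differences of the $C_{f_j}$, $j\in J\subseteq\{0,\dots,\ell\}$, that avoid every $e_i$. Avoiding $e_i$ means that $J$ contains both or neither of $i-1$ and $i$. Hence $U$ has exactly one non-empty even subset $C$, given by $J=\{0,\dots,\ell\}$, and $C$ must be a cycle. A graph with $n$ vertices, $n$ edges and exactly one cycle is connected. Finally, $w(U)=W+\pi(f,g)$. ♦

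Define
$$L=\operatorname{span}\{\chi^{C_f\cap C_g}:\ f,g\in N,\ \pi(f,g)\le\Delta\},$$
where $f=g$ is allowed.

**Theorem 2.** *The incidence vectors of the affordable cycles span $L$.*

**Proof.** Orient the edges arbitrarily, and let $\sigma_f$ be the signed incidence vector of a traversal of $C_f$. The signed incidence vector of any cycle $C$ equals $\sum_{f\in C\cap N}\pm\sigma_f$ for suitable signs, because a circulation supported on a forest is zero.

For $f\ne g$, the set $C_f\cap C_g$ is a path of $B$ or is empty, and each of the two cycles runs along it in one direction. Thus the coordinatewise product of $\sigma_f$ and $\sigma_g$ is $\pm\chi^{C_f\cap C_g}$. Squaring coordinatewise gives
$$\chi^C=\sum_{f\in C\cap N}\chi^{C_f}+2\sum_{\substack{\{f,g\}\subseteq C\cap N\\ f\ne g}}\pm\,\chi^{C_f\cap C_g}.\tag{6}$$

If $C$ is affordable, Theorem 1(a) gives $\pi(f,g)\le\Delta$ for all $f,g\in C\cap N$. Hence $\chi^C\in L$.

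Conversely, let $L'$ be the span of the affordable cycles, and suppose that $\pi(f,g)\le\Delta$. We prove that $\chi^{C_f\cap C_g}\in L'$ by induction on the parameter $\ell$ of an optimal chain $f_0,e_1,\dots,f_\ell$ from $f$ to $g$. If $\ell=0$, then $C_f$ is affordable.

Let $\ell\ge1$. Theorem 1(b) gives an affordable cycle $C$ with $C\cap N=\{f_0,\dots,f_\ell\}$. By Theorem 1(a), $\pi(f_i,f_j)\le\Delta$ for all $i\le j$. Subpaths of shortest paths are shortest. So, unless $(i,j)=(0,\ell)$, an optimal chain from $f_i$ to $f_j$ has fewer than $2\ell$ links. By induction, every term of (6) other than $\pm2\chi^{C_f\cap C_g}$ lies in $L'$. This term then lies in $L'$ too. ♦

### 3.2. Affordable connecting sets

Keep only the links of $H$ of length at most $\Delta$. The components of the resulting graph partition $E$ into *classes*. A class is *rigid* if it contains no $f\in N$ with $w_f\le\Delta$. Let $\rho$ be the number of rigid classes.

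**Lemma 1.** *The affine hull of the vectors $\chi^F$, with $F$ connecting and affordable, is*
$$\{u\in\mathbb R^E:\ u(R)=|R\cap B|\text{ for every rigid class }R\}.$$

**Proof.** Consider the vectors $\chi^{\{f\}}$ with $f\in N$ and $w_f\le\Delta$, and the vectors $\chi^{\{f\}}-\chi^{\{e\}}$ for the links $ef$ of length at most $\Delta$. Their span $A$ consists of the vectors whose sum over each rigid class is zero. Each generator has the form $\chi^F-\chi^B$ for an affordable connecting set, namely $B+f$ or $B+f-e$.

Now let $F$ be any affordable connecting set, and let $B'\subseteq F$ be a spanning tree. The links of the matching in (F2) have total length $w(B')-W\le\Delta$. Hence $\chi^{B'}-\chi^B\in A$.

An edge $g\in F\setminus B'$ lies on a cycle $C\subseteq F$. By (F1), $g\in C_f$ for some $f\in C\cap N$, and Theorem 1(a) gives $w_f\le\Delta$. Either $g=f$, or $gf$ is a link of length at most $\Delta$. In both cases $\chi^{\{g\}}\in A$. Therefore $\chi^F-\chi^B\in A$. ♦

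For $e\in E$, define
$$r_e=\min\{w_f:\ f\in N,\ e\in C_f\},\qquad
s_e=\begin{cases}0,&e\in B,\\ \min\{w_e-w_{e'}:\ e'\in C_e-e\},&e\in N.\end{cases}$$
Here $r_e=\infty$ if $e$ is a bridge.

**Lemma 2.** *The least value of $w(F)$ over the tours that traverse $e$ exactly once is $W+r_e$. Over those that traverse $e$ twice, it is $W+s_e$.*

**Proof.** If $e\in Z$, then $e$ lies on a cycle $C\subseteq F$, and so in $C_f$ for some $f\in C\cap N$. Theorem 1(a) gives $w(F)\ge W+w_f\ge W+r_e$. The tour $(C_f,B+f)$ attains the bound for a minimizing $f$.

For the second claim, $(\emptyset,B)$ settles the case $e\in B$. If $e\in F\cap N$, apply (F2) to a spanning tree of $F$ containing $e$. It matches $e$ to some $e'\in C_e-e$, so $w(F)\ge W+w_e-w_{e'}$. The tour $(\emptyset,B+e-e')$ attains the bound for a minimizing $e'$. ♦

### 3.3. Upgrade levels and dimension

Let $\mathcal S$ be a non-empty set of affordable tours, and let $\widehat{\mathcal S}$ be the set of feasible solutions whose tour $(X,Y)$ is in $\mathcal S$. A variable $x_e^k$ or $y_e^k$ with $k\ge2$ is *active* for $\mathcal S$ if it equals 1 in some member of $\widehat{\mathcal S}$, and *inactive* otherwise.

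**Lemma 3.** *The affine hull of $\widehat{\mathcal S}$ consists of the vectors with $(X,Y)\in\operatorname{aff}\mathcal S$ whose inactive variables are zero. Its dimension is $\dim\operatorname{aff}\mathcal S$ plus the number of active variables.*

**Proof.** Use $(X,Y,x^2,y^2,\dots,x^K,y^K)$ as coordinates. One inclusion is clear. For the other, assigning level 1 to all edges gives the points $(X,Y,0,\dots,0)$ with $(X,Y)\in\mathcal S$.

Take a solution in which an active variable of edge $e$ equals 1. Lower all the other edges to level 1, and then lower $e$ as well. Both resulting solutions are in $\widehat{\mathcal S}$, and they differ by the unit vector of that variable. ♦

**Theorem 3.** *Let $G$ be connected and $T\ge W$. The affine hull of $P$ is the set of vectors satisfying:*

*(a) $X\in L$;*

*(b) $(X+Y)(R)=|R\cap B|$ for every rigid class $R$;*

*(c) for $k\ge2$, $x_e^k=0$ if $r_e+d_e^k>\Delta$, and $y_e^k=0$ if $s_e+d_e^k>\Delta$.*

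*If $\lambda$ is the number of variables fixed in (c), then*
$$\dim P=(2K-1)m+\dim L-\rho-\lambda.\tag{7}$$
*The conditions (b) and (c), a basis of $L$, and $\dim P$ can be computed in strongly polynomial time, with $O(m^3+n^4+Km)$ arithmetic operations and comparisons.*

**Proof.** Let $\mathcal S$ be the set of all affordable tours, written as vectors $(\chi^Z,\chi^F)$. If $(Z,F)\in\mathcal S$, then $Z$ is a disjoint union of affordable cycles, so $\chi^Z\in L$.

Conversely, $(\emptyset,F)\in\mathcal S$ for every affordable connecting set $F$. For a cycle $C\subseteq F$, the tours $(C,F)$ and $(\emptyset,F)$ differ by $(\chi^C,0)$. By Theorem 2 and Lemma 1, $\operatorname{aff}\mathcal S$ is therefore given by (a) and (b). Its dimension is $\dim L+m-\rho$.

By Lemma 2, the inactive variables are exactly those in (c). There are thus $2(K-1)m-\lambda$ active variables, and Lemma 3 gives the affine hull and (7).

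The tree $B$, the graph $H$, the classes, the numbers $r_e,s_e$, all distances in $H$ and all intersections $C_f\cap C_g$ can be found with $O(m^3)$ operations. Checking (c) takes $O(Km)$ more. Each generator $\chi^{C_f}$ of $L$ is the only one with a non-zero coordinate at $f$. The other non-zero generators are paths of $B$, and at most $\binom n2$ of them are distinct. Gaussian elimination on these 0/1 vectors of length $n-1$ takes $O(n^4)$ operations, on numbers of polynomial size. ♦

We now give closed forms in two cases. Let $b$ be the number of bridges. Two non-bridge edges are *in series* if they lie in the same cycles. Let $q$ be the number of equivalence classes of this relation, so that $q=m$ if and only if $G$ is 3-edge connected. The span of all the cycles consists of the vectors that vanish on bridges and are constant on these equivalence classes (Goddyn, 1993, Proposition 2.1). It therefore has dimension $q$. Put
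$$w_{\max}=\max_e w_e,\qquad d_{\max}=\max_e d_e^K,\qquad \tau=w_{\max}+\max\{w_{\max},d_{\max}\}.$$

**Corollary 1.** *(a) If $T\ge W+\tau$, then $P$ and RU-GTSP$(G)$ have the same affine hull, of dimension $(2K-1)m+q-Kb$. For these budgets, $P$ is full-dimensional if and only if $G$ is 3-edge connected.*

*(b) Suppose that $\alpha_e^1=0$ for all $e$, and let $T\ge0$. Let $\mu_1$ and $\mu_2$ count the pairs $(e,k)$ with $\alpha_e^k>T$ in which $e$ is not, and is, a bridge, respectively. Then*
$$\dim P=(2K-1)m+q-Kb-2\mu_1-\mu_2.$$
*In this case $P$ is full-dimensional if and only if $G$ is 3-edge connected and $T\ge\max_e\alpha_e^K$.*

**Proof.** In both cases $\Delta\ge2w_{\max}$. If $f\neq g$ and $e\in C_f\cap C_g$, the chain $f,e,g$ shows that $\pi(f,g)\le2w_{\max}$. So, by (6) and Theorem 2, $L$ is the span of all the cycles. All links are kept and $w_f\le\Delta$ for all $f\in N$, so the rigid classes are the single bridges.

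In (a), we have $r_e,s_e\le w_{\max}$ for every non-bridge, and $s_e=0$ for every bridge. Hence Theorem 3(c) fixes only the $(K-1)b$ variables $x_e^k$ of the bridges. None of these data depends on $T\ge W+\tau$, and $P=$ RU-GTSP$(G)$ for large $T$.

In (b), all finite $r_e$ and all $s_e$ are zero, so $\lambda=(K-1)b+2\mu_1+\mu_2$. Both formulas now follow from (7). ♦

**Remark 1.** No smaller function of $w_{\max}$ and $d_{\max}$ can replace $\tau$. In the complete graph on four vertices, let $w=0$ on a spanning star $B$ and $w=\gamma$ on the other three edges. Let $d_e^K=\theta$ for all $e$. If $\Delta<2\gamma$, then $\pi(f,g)>\Delta$ for $f\ne g$, so $\dim L\le3$. If $\theta>0$ and $\Delta<\gamma+\theta$, then $x_f^K=0$ on $P$ for $f\in N$. Thus $P$ is full-dimensional exactly when $\Delta\ge\tau$.

**Remark 2.** Long chains cannot be avoided. Take $K=1$ and a wheel with $t\ge3$ spokes $e_1,\dots,e_t$. Let the rim edge $f_i$ join the rim ends of $e_i$ and $e_{i+1}$, with indices taken cyclically. Set
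$$w_{e_1}=0,\qquad w_{e_i}=t\ \ (i\ge2),\qquad w_{f_i}=t+1,\qquad \Delta=2t.$$
The spokes form the unique minimum spanning tree. We have $\pi(f_i,f_{i+1})\le t+2$ for $i<t$. The chain $f_1,e_1,f_t$ has price $2t+2$, but the chain through all the rim edges has price $2t$. Hence $L=\mathbb R^E$ and $\rho=0$, and $P$ is full-dimensional.

Consider a cycle through $f_1$ and $f_t$ other than the rim. It contains both ends of $e_1$, but not $e_1$ itself. A connecting set containing it therefore has at least $t+1$ edges besides $e_1$, and weight at least $(t+1)t+2>T$. So every affordable cycle except the rim satisfies $X_{e_1}=X_{f_1}+X_{f_t}$. The rim, which has $t$ edges outside $B$, is indispensable.

## 4. Facets under the budget

In this section $G$ is 3-edge connected. By Corollary 1, GTSP$(G)$ is then full-dimensional. An inequality in $(X,Y)$ is read as an inequality in $(x,y)$ by substituting $X=\sum_kx^k$ and $Y=\sum_ky^k$. A tour is *tight* if it satisfies the inequality with equality.

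**Theorem 4.** *Let $G$ be 3-edge connected. Let $aX+a'Y\ge\beta$ induce a facet of GTSP$(G)$ and not be a positive multiple of any $X_e\ge0$ or $Y_e\ge0$. Let $D\subseteq E$ contain every edge with $(a_e,a'_e)\ne(0,0)$. Let $B'$ be a maximal forest of $G-D$ of minimum weight, and let $\omega$ be the largest value of $w(F\cap D)$ over the tight tours $(Z,F)$. If*
$$T\ge\omega+w(B')+\tau,$$
*then $P$ is full-dimensional and the inequality induces a facet of $P$.*

**Proof.** Let $\mathcal S$ be the set of affordable tight tours. Fix any tight tour $(Z,F)$. We first show that it lies in $\operatorname{aff}\mathcal S$.

For $f\notin D\cup B'$, let $C'_f$ be the cycle in $B'+f$. Let $Z'$ be the symmetric difference of the $C'_f$ with $f\in Z\setminus(D\cup B')$, and put
$$Z_0=Z\triangle Z',\qquad F_0=(F\cap D)\cup B'.$$
The set $F_0$ is connecting, since $B'$ joins the ends of each edge of $F\setminus D$. Also, $Z_0\subseteq F_0$ is even, and $W\le w(F_0)\le\omega+w(B')$. In particular, $P$ is full-dimensional by Corollary 1(a).

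A tour that agrees with $(Z,F)$ on $D$ is tight. It belongs to $\mathcal S$ if it uses at most two edges outside $F_0$. Thus $(Z_0,F_0)\in\mathcal S$. Let $A$ be the direction space of $\operatorname{aff}\mathcal S$, in the coordinates $(\chi^Z,\chi^F)$.

Suppose that $e$ lies in some $C'_f$, and let $Z_1$ be the one of $Z_0$ and $Z_0\triangle C'_f$ that avoids $e$. Comparing $(Z_1,F_0+f)$ with $(Z_1,F_0+f-e)$ gives $(0,\chi^{\{e\}})\in A$.

Suppose instead that $e\in B'\setminus F$ lies in no $C'_f$. Then $e\notin Z_0$, and $B'-e$ joins the ends of each edge of $F\setminus D$. Hence $(Z_0,F_0-e)\in\mathcal S$, and again $(0,\chi^{\{e\}})\in A$. These two cases cover $F\triangle F_0$, so
$$(0,\chi^F-\chi^{F_0})\in A.\tag{8}$$

Let $\varphi$ be the linear map that changes the signs of the coordinates in $Z_0$. Then $\chi^{Z_0\triangle J}-\chi^{Z_0}=\varphi(\chi^J)$ for every $J\subseteq E$. The tours
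$$(Z_0\triangle C'_f,\ F_0+f)\qquad\text{and}\qquad(Z_0\triangle C'_f\triangle C'_g,\ F_0+f+g)$$
belong to $\mathcal S$. Together with the unit vectors found above, they give $(\varphi(\chi^J),0)\in A$ for $J=C'_f$ and $J=C'_f\triangle C'_g$.

Identity (6) holds for any maximal forest, and
$$2\chi^{C'_f\cap C'_g}=\chi^{C'_f}+\chi^{C'_g}-\chi^{C'_f\triangle C'_g}.$$
Since $Z'$ is a disjoint union of cycles of $G-D$, the vector $\chi^{Z'}$ is a linear combination of these vectors $\chi^J$. Therefore $(\chi^Z-\chi^{Z_0},0)\in A$. With (8), this gives $(Z,F)\in\operatorname{aff}\mathcal S$. As $(Z,F)$ was arbitrary, $\dim\operatorname{aff}\mathcal S=2m-1$.

It remains to show that all variables with $k\ge2$ are active for $\mathcal S$. Fix $e$ and $j\in\{1,2\}$. Some tight tour $(Z,F)$ traverses $e$ exactly $j$ times, since otherwise the facet would be that of $X_e\ge0$ or $Y_e\ge0$. Construct $(Z_0,F_0)$ from this tour.

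If $e$ lies in some $C'_f$, one of $(Z_0,F_0+f)$ and $(Z_0\triangle C'_f,F_0+f)$ traverses $e$ exactly $j$ times. Otherwise $(Z_0,F_0)$ does. Raising $e$ to any level in this tour gives a total price of at most $w(F_0)+w_{\max}+d_{\max}\le T$. By Lemma 3, the face has dimension $2m-1+2(K-1)m=2Km-1$. ♦

Theorem 4 allows $\beta=0$, which Theorem 7 of Landete et al. (2023) excludes. This case occurs for their parity inequalities when the odd set has a single edge. For connectivity inequalities, the required budget is within the price of a few edges of the best possible.

**Corollary 2.** *Let $G$ be 3-edge connected, and suppose that inequality (2) for a set $S$ induces a facet of GTSP$(G)$. Let $W_S$ be the sum of the minimum spanning tree weights of the subgraphs induced by $S$ and by $V\setminus S$. The inequality induces a facet of $P$ if $T\ge W_S+2w_{\max}+\tau$. No feasible solution satisfies it with equality if $T<W_S$.*

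**Proof.** In any tour, each component of $F$ within one side of the cut contributes at least 2 to $(X+2Y)(\delta(S))$. A tight tour therefore connects each side internally, so $w(F)\ge W_S$. It also uses at most two edges of $\delta(S)$. Apply Theorem 4 with $D=\delta(S)$. ♦

**Corollary 3.** *Let $G$ be 3-edge connected, let $\alpha_e^1=0$ for all $e$, and let $T\ge\max_e\alpha_e^K$. Then every facet-inducing inequality of RU-GTSP$(G)$ is facet-inducing for $P$.*

**Proof.** If $K=1$, the polytopes coincide, so let $K\ge2$. We first claim that
$$\text{RU-GTSP}(G)=\{(x,y)\ge0:\ (X,Y)\in\text{GTSP}(G)\}.$$
Given a point on the right, draw a random tour with mean $(X,Y)$. Give an edge $e$ level $k$ with probability $x_e^k/X_e$ if it is traversed once, and $y_e^k/Y_e$ if it is traversed twice. The resulting solution has mean $(x,y)$. The other inclusion is clear.

Each facet of RU-GTSP$(G)$ is therefore induced either by an inequality covered by Theorem 4 or by the non-negativity of one variable. In the first case, apply that theorem with $D=E$, noting that $\omega=w(B')=0$ and $\tau=\max_e\alpha_e^K$.

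In the second case, let the variable be $z\in\{x_e^k,y_e^k\}$. Choose a default level $k'\ne k$ for $e$, and default level 1 for the other edges. Use $(X,Y)$ and the variables of non-default levels as coordinates. Every tour is feasible at the default levels and has $z=0$. This gives $2m$ independent directions in the face $z=0$.

For each non-default variable of $e$ other than $z$, take a tour traversing $e$ the appropriate number of times and change the level of $e$. For a non-default variable of an edge $e'\ne e$, do the same with $e'$ in a tour that avoids $e$. Such a tour exists because $G-e$ is connected and bridgeless. At most one edge has a positive price in each of these solutions, so all are feasible. They give the unit directions of all non-default variables except $z$. The face thus has dimension $2Km-1$. ♦

## 5. Conclusions

The budget constraint does not make the dimension of the U-GTSP polytope hard to find. On any connected graph, the affine hull is determined by a minimum spanning tree, shortest paths in its exchange graph, and one rank computation. On 3-edge connected graphs, the facets of the relaxation all survive when the first level is free and each upgrade is affordable on its own.

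For positive first-level prices, Theorem 4 gives only a sufficient budget. The exact budget at which a given inequality becomes facet-inducing, and the new facets that the budget creates, remain to be studied.

## References

Averkov, G., Chavez, A., De Loera, J.A., Gillespie, B., 2021. The lattice of cycles of an undirected graph. Linear Algebra Appl. 611, 213–236. arXiv:2002.01001.

Barahona, F., Grötschel, M., 1986. On the cycle polytope of a binary matroid. J. Combin. Theory B 40, 40–62.

Brualdi, R.A., 1969. Comments on bases in dependence structures. Bull. Austral. Math. Soc. 1, 161–167.

Carr, R., Ravi, R., Simonetti, N., 2023. A new integer programming formulation of the graphical traveling salesman problem. Math. Program. 197, 877–902.

Cornuéjols, G., Fonlupt, J., Naddef, D., 1985. The traveling salesman problem on a graph and some related integer polyhedra. Math. Program. 33, 1–27.

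Fleischmann, B., 1985. A cutting-plane procedure for the traveling salesman problem on a road network. European J. Oper. Res. 21, 307–317.

Goddyn, L.A., 1993. Cones, lattices and Hilbert bases of circuits and perfect matchings. In: Graph Structure Theory, Contemp. Math. 147, 419–439.

Landete, M., Plana, I., Sainz-Pardo, J.L., Sanchis, J.M., 2023. Upgrading edges in the Graphical TSP. Comput. Oper. Res. 159, 106321.

Nourry, C., 2025. The Budgeted Spanning Tree Problem: Extended Formulations, Projection, and Branch-and-Cut. Ph.D. thesis, Université Paris-Dauphine.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer.

Walter, M., 2020. Face dimensions of general-purpose cutting planes for mixed-integer linear programs. arXiv:2011.06076.
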